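# A Short Proof of the Ergodic Theorem for Stochastic Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Korf and Wets proved that the averages of a random lsc (lower semicontinuous) function on $\mathbb R^n$, taken along the orbits of an ergodic measure preserving transformation of a complete probability space, epi-converge almost surely to its expectation, provided its infimum is summable. We give a shorter proof under the same assumptions. The optimal value of the sampled problem on a ball is trapped, in the limit, between the wait-and-see and here-and-now values, and the ball is then shrunk to a point.

## 1 Introduction

A stochastic program asks for a decision that performs best on average:

$$
\text{(1)}\qquad \min\ Ef(x):=\int_\Xi f(\xi,x)\,P(d\xi),\qquad x\in\mathbb R^n,
$$

where

- $(\Xi,\mathcal S,P)$ is a probability space describing the uncertain data,
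- $f(\xi,x)$ is the cost of the decision $x$ when the data are $\xi$, with the value $\infty$ marking infeasibility.

In practice the integral is replaced by an average over observations, and observations taken from a time series are seldom independent. The ergodic theorem of Korf and Wets [1], stated as Theorem 2.1 below, justifies this replacement for ergodic samples and random lsc costs with a summable infimum. The purpose of this paper is to simplify its proof.

We work with two familiar quantities attached to a set $U$ of decisions, cf. [2]. The *wait-and-see value* $E\{\inf_U f\}$ is the expected cost if the decision may be chosen after the data are seen. The *here-and-now value* $\inf_U Ef$ is the expected cost if it must be chosen before. Under the assumptions of the theorem, the optimal value of the sampled problem on a ball $U$ lies asymptotically between the two (Sect. 4). As $U$ shrinks to a point $x$, both tend to $Ef(x)$, and this is epi-convergence (Sect. 5).

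Beyond elementary integration theory, only Birkhoff's theorem for summable random variables and the measurable projection theorem are quoted. Both are stated in Sect. 3.

## 2 Ergodic Theorem

Throughout, $(\Xi,\mathcal S,P)$ is a complete probability space, $\mathcal B$ is the Borel field of $\mathbb R^n$, and $\overline{\mathbb R}=[-\infty,\infty]$. A function $f:\Xi\times\mathbb R^n\to\overline{\mathbb R}$ is a *random lsc function* if it is $\mathcal S\otimes\mathcal B$-measurable and every $f(\xi,\cdot)$ is lsc. A measurable map $\varphi:\Xi\to\Xi$ is *measure preserving* if $P\circ\varphi^{-1}=P$. It is *ergodic* if, in addition, every $A\in\mathcal S$ with $P(A\,\triangle\,\varphi^{-1}(A))=0$ has probability 0 or 1.

**Theorem 2.1 (Ergodic Theorem [1, Theorems 2.1 and 7.2]).** *Suppose that $\varphi$ is an ergodic measure preserving transformation of the complete probability space $(\Xi,\mathcal S,P)$, that $f$ is a random lsc function on $\Xi\times\mathbb R^n$, and that $m(\xi):=\inf_{\mathbb R^n}f(\xi,\cdot)$ is summable. Then, for $P$-almost every $\xi$, the functions*

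$$
\frac1\nu\sum_{k=1}^{\nu}f(\varphi^k(\xi),\cdot)
$$

*epi-converge to $Ef$ as $\nu\to\infty$.*

The theorem was preceded by laws of large numbers for independent samples [3–5]. Versions for more general spaces and for stationary samples that need not be ergodic can be found in [6–8]. The non-ergodic case is not treated here.

The difficulty is that Birkhoff's theorem gives an exceptional null set for each $x$, while a single null set must serve for all $x$. Two ways around this are in common use.

- The first is that of [1]; a compact version for independent samples appears in [9]. The lower epi-limit is estimated by means of infima over balls. The upper epi-limit needs a separate argument. One proves convergence at the projections of a countable dense subset of $\operatorname{epi}Ef$, and then reaches the remaining points by taking closures of epigraphs, using the lower semicontinuity of the upper epi-limit.
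- The second replaces $f$ by its Lipschitz (Pasch–Hausdorff) envelopes [10–12]. It requires the regularity and convergence properties of these envelopes, together with formulas that recover epi-limits from them.

The proof below needs no dense subset of an epigraph, no closure argument and no regularization. It doesn't use the lower semicontinuity of $Ef$ or of the epi-limits, nor any probability measure on a space of functions. Both estimates are attached to the same ball, and the upper one passes to every point $x$ of that ball by the trivial inequality $\inf_U Ef\le Ef(x)$.

The ingredients are classical. The lower estimate by infima over small balls goes back to Wald [13] and is the one used in [1]. Bounding a sampled optimal value by the sampled cost of a nearly optimal decision is routine in consistency proofs, and bounds like those of Sect. 4 are well known for expected optimal values [2,14]. Local minimal values also serve to identify epi-limits in stochastic homogenization [15], there by way of the subadditive ergodic theorem. Our contribution is the observation that the two elementary bounds, applied ball by ball, already make up the whole proof.

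Let $\mathcal U$ be the countable family of open balls in $\mathbb R^n$ with rational center and positive rational radius, and let $\mathcal U(x)$ consist of those that contain $x$.

**Definition 2.2.** *For functions $g^\nu:\mathbb R^n\to\overline{\mathbb R}$, put*

$$
\begin{aligned}
\text{e-}\liminf g^\nu(x)&:=\sup_{U\in\mathcal U(x)}\ \liminf_{\nu\to\infty}\ \inf_U g^\nu,\\
\text{e-}\limsup g^\nu(x)&:=\sup_{U\in\mathcal U(x)}\ \limsup_{\nu\to\infty}\ \inf_U g^\nu .
\end{aligned}
$$

*The sequence epi-converges to $g$ if both of these epi-limits equal $g(x)$ at every $x$.*

Every neighborhood base at $x$ gives the same suprema, so this agrees with [1, Definition 2.3]. It is also equivalent to the usual sequential definition [16, Chapter 7]. For completeness, the sequential form of the conclusion is derived in Remark 5.1.

## 3 Probabilistic Framework

From here on, the assumptions of Theorem 2.1 are in force. For $h:\Xi\to\overline{\mathbb R}$, write

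$$
E^\nu h(\xi):=\frac1\nu\sum_{k=1}^{\nu}h(\varphi^k(\xi)).
$$

If $h$ has a summable minorant then, almost surely, no term of these sums is $-\infty$, so they are well defined. We write $E^\nu f(x)$ for the average of $f(\cdot,x)$, suppressing $\xi$. These are the functions in Theorem 2.1. They are defined for all $x$ outside the null set $\bigcup_k\{m\circ\varphi^k=-\infty\}$, which we disregard.

**Birkhoff's theorem** [17]. *If $\varphi$ is ergodic and measure preserving and $h$ is summable, then*

$$
\text{(2)}\qquad E^\nu h\to Eh\quad P\text{-a.s.}
$$

The same holds for every measurable $h$ with a summable minorant. Indeed, if such an $h$ isn't summable then $Eh=\infty$, and (2) applied to $\min\{h,j\}$, $j\in\mathbb N$, gives $\liminf_\nu E^\nu h\ge\sup_j E\min\{h,j\}=\infty$ almost surely.

**Measurable projection theorem** [18, Theorem III.23]. *If $(\Xi,\mathcal S,P)$ is complete and $X$ is a Polish space with Borel field $\mathcal B(X)$, then the projection on $\Xi$ of any set in $\mathcal S\otimes\mathcal B(X)$ belongs to $\mathcal S$.*

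For $U\in\mathcal U$, the function

$$
\pi_U(\xi):=\inf_{y\in U}f(\xi,y)
$$

is therefore measurable, since $\{\pi_U<\alpha\}$ is the projection of $\{f<\alpha\}\cap(\Xi\times U)$. All the functions $\pi_U$ and $f(\cdot,y)$ are minorized by $m$, so (2) applies to each of them.

## 4 Optimal Values on a Ball

**Proposition 4.1.** *Under the assumptions of Theorem 2.1, for each $U\in\mathcal U$ one has, almost surely,*

$$
\text{(3)}\qquad E\pi_U\ \le\ \liminf_{\nu}\,\inf_U E^\nu f\ \le\ \limsup_{\nu}\,\inf_U E^\nu f\ \le\ \inf_U Ef .
$$

*Proof.* Choose points $y^j\in U$ with $Ef(y^j)\to\inf_U Ef$; they don't depend on $\xi$. For all $\nu$ and $j$,

$$
E^\nu\pi_U\ \le\ \inf_U E^\nu f\ \le\ E^\nu f(y^j).
$$

Outside one null set, (2) holds for the countably many functions $\pi_U,\ f(\cdot,y^1),\ f(\cdot,y^2),\dots$. Let $\nu\to\infty$ and then $j\to\infty$. □

## 5 Proof of the Ergodic Theorem

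*Proof of Theorem 2.1.* Since $\mathcal U$ is countable, there is a set $\Xi_0$ of probability one on which (3) holds for every $U\in\mathcal U$.

Let $x\in\mathbb R^n$ be arbitrary, and take balls $U^\ell\in\mathcal U(x)$ with diameters tending to 0. Lower semicontinuity gives $f(\cdot,x)\le\liminf_\ell\pi_{U^\ell}$. Since $\pi_{U^\ell}\ge m$, Fatou's lemma yields $Ef(x)\le\sup_{U\in\mathcal U(x)}E\pi_U$. This is an inequality between numbers and involves no exceptional set. Taking the supremum over $U\in\mathcal U(x)$ in (3), we obtain, everywhere on $\Xi_0$,

$$
Ef(x)\ \le\ \text{e-}\liminf E^\nu f(x)\ \le\ \text{e-}\limsup E^\nu f(x)\ \le\ \sup_{U\in\mathcal U(x)}\inf_U Ef\ \le\ Ef(x).
$$

As $\Xi_0$ doesn't depend on $x$, the theorem is proved. □

**Remark 5.1 (sequential form).** Fix $\xi\in\Xi_0$ and $x\in\mathbb R^n$. Any sequence $x^\nu\to x$ eventually lies in each $U\in\mathcal U(x)$, so $\liminf_\nu E^\nu f(x^\nu)\ge Ef(x)$.

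There is also a sequence $x^\nu\to x$ with $\limsup_\nu E^\nu f(x^\nu)\le Ef(x)$. If $Ef(x)=\infty$, take $x^\nu=x$. Otherwise $Ef(x)$ is finite, and we let $x^\nu$ minimize, to within $1/\nu$, the function

$$
y\mapsto |y-x|+\max\{E^\nu f(y)-Ef(x),\,0\}.
$$

By (3), the infima of these functions have upper limit at most $\operatorname{diam}U$ for every $U\in\mathcal U(x)$. Hence both terms, evaluated at $x^\nu$, tend to 0, as required.

**Remark 5.2 (Polish spaces and local minorants).** The same proof applies when $\mathbb R^n$ is replaced by a Polish space and the summability of $m$ by the following local condition: each point has a neighborhood $V$ with a summable $m_V$ such that $f(\xi,y)\ge m_V(\xi)$ on $\Xi\times V$. Take for $\mathcal U$ the open balls that have rational radius, have their center in a fixed countable dense set, and lie in such a $V$. This family is a countable base, and on each of its members the corresponding $m_V$ takes the place of $m$.
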